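\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}\newtheorem{defn}[theorem]{Definition}

\title{Sharp limits on the robustness of voting among LOVO solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The voting system of Castelani, Lopes, Shirabayashi and Sobral fits a model to $r$ observations without being told how many are outliers. It solves one Low Order-Value Optimization (LOVO) problem for each number $p$ of trusted points and returns the solution with the most neighbors within a tolerance $\eps$. We determine how far its robustness can be improved by the choice of $\eps$. The setting is a polynomial model with a fixed number $n\ge2$ of coefficients, at $r$ equally spaced points with $r$ large, and with outliers in the responses. We assume exact global minimizers, the default range $r/2\le p\le r$, and the original rule that ties go to the largest $p$.

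With the published tolerance the breakdown point is exactly $3/r$. The best breakdown point over all tolerances is $(n+1)/(2n+4)+O(1/r)$, which is about $3/8$ for lines and $5/12$ for cubics. Under Gaussian noise there is a second threshold: any fixed fraction of outliers above $1/4$ can force an error of $r^{1/2-\gamma}$ noise units, for every fixed $\gamma>0$. Both limits hold even if the tolerance is chosen with knowledge of the true parameters, and one explicit tolerance attains both thresholds.
\end{abstract}

\section{Introduction}

Let a dataset $\{(t_i,y_i),\ i=1,\dots,r\}$ and a model $\phi(x,t)$ with parameters $x\in\R^n$ be given. Suppose that the $t_i$ are exact, while an unknown number of the responses $y_i$ are grossly wrong. Write $F_i(x)=y_i-\phi(x,t_i)$ for the residuals. The LOVO function~\cite{AMMY} with $p$ trusted points is
\[
S_p(x)=\min_{|\CC|=p}\ \frac12\sum_{i\in\CC}F_i(x)^2 .
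\]
Its global minimizer is the least trimmed squares estimator of Rousseeuw~\cite{Rou}. For $p$ near $r/2$ this estimator resists almost $50\%$ of outliers, at the price of discarding many good observations.

Castelani, Lopes, Shirabayashi and Sobral~\cite{CLSS} proposed to let the data choose $p$. Their algorithm, \texttt{RAFF}, minimizes $S_p$ for every $p$ in an interval and treats each solution as a ballot. The ballot with the most ballots within distance $\eps$ is elected. They give an empirical formula for $\eps$, test it on simulated data, and suggest that it might be improved. Their theorems concern the solver for a fixed $p$ and do not address the robustness of the vote.

The usual measure of robustness is the breakdown point~\cite{DH}. The earlier work closest in spirit to ours is that of Hampel~\cite{Ham}, who computed it for the mean combined with several rejection rules. Gervini and Yohai~\cite{GY} showed that adaptive trimming based on the residuals can keep the breakdown point of its initial estimator. Aaron et al.~\cite{ACFG} studied the breakdown of a rule that fuses estimates from separate subsamples. Other work on $S_p$ deals with minimizing it for a given $p$, globally~\cite{MNPSW} or locally~\cite{SS}. We know of no earlier breakdown analysis of the vote.

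A count of good and bad ballots does not settle the question. With $k$ outliers, only the $k$ ballots with $p>r-k$ can be sent far away, which suggests the threshold $k=r/4$. However, all the ballots minimize functions built from one dataset, so they cannot be placed at will. We show that this restriction raises the best breakdown point above $1/4$, by an amount that depends on $n$.

We assume throughout that the ballots are global minimizers, that $r/2\le p\le r$, and that ties go to the largest $p$. For polynomial models at equally spaced points, which include the linear and cubic tests of~\cite{CLSS}, and for $n\ge2$ fixed and $r$ large, our results are the following:
\begin{itemize}
\item with the tolerance of~\cite{CLSS}, three outliers can make the error arbitrarily large and two cannot (Theorem~\ref{th:three});
\item an explicit tolerance has breakdown point $\frac{n+1}{2n+4}+O(1/r)$, and no tolerance resists more than $3n+2$ additional outliers (Theorems~\ref{th:attain} and~\ref{th:limit});
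\item under Gaussian noise, the same tolerance keeps the error bounded as $r\to\infty$ for every fixed fraction of outliers below $1/4$, while above $1/4$ every tolerance can be forced to an error of $r^{1/2-\gamma}$ noise units (Theorems~\ref{th:below} and~\ref{th:above}).
\end{itemize}
In Theorems~\ref{th:limit} and~\ref{th:above}, a single contaminated dataset defeats all values of $\eps$ at once. They therefore cover every rule for choosing the tolerance.

Section~\ref{sec:vote} defines the voting system and collects basic facts. Section~\ref{sec:three} treats the published tolerance, Section~\ref{sec:best} the best breakdown point, and Section~\ref{sec:noise} the case of Gaussian noise. Conclusions are given in Section~\ref{sec:conc}.

\section{The voting system}\label{sec:vote}

We use two assumptions on the model. The second implies the first.

\begin{assumption}\label{as:gp}
The residuals are $F_i(x)=y_i-a_i^Tx$, with $a_i\in\R^n$ and $n\ge2$. Any $n$ of the vectors $a_i$ are linearly independent.
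\end{assumption}

\begin{assumption}\label{as:poly}
The residuals are $F_i(x)=y_i-a_i^Tx$, with $a_i=(1,t_i,\dots,t_i^{n-1})^T$ and $n\ge2$. The points $t_1<\dots<t_r$ are equally spaced, and $t_1,t_r$ are the endpoints of a fixed interval. The number $r$ is large enough in terms of $n$ and this interval.
\end{assumption}

Let $p_{min}=\lceil r/2\rceil$. For $p=p_{min},\dots,r$, the \emph{ballot} $x_p$ is a global minimizer of $S_p$. There are $N=\lfloor r/2\rfloor+1$ ballots. All our results hold for every choice of the minimizers.

The preprocessing of~\cite{CLSS} has two tests. The first removes $x_q$ if $S_q(x_q)>S_p(x_p)$ for some $p>q$, which never happens to global minimizers. The second takes the ballot $x_p$, $p<r$, with the smallest value $S_p(x_p)$. It removes $x_r$ if $S_p(x_p)<S_r(x_r)$ and $|F_i(x_p)|<|F_i(x_r)|$ for at least $r/2$ indices $i$. The remaining ballots are called \emph{valid}. Thus only $x_r$ can be invalid.

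\begin{defn}
Let $M_{pq}=\|x_p-x_q\|$ be the Euclidean distance between two valid ballots. Given a tolerance $\eps$, we say that $x_p$ \emph{sees} $x_q$ if $M_{pq}<\eps$. A valid ballot gets one vote for each valid ballot that it sees, itself included. The \emph{winner} $\hat x$ is the valid ballot with the most votes and, among those, the largest $p$.
\end{defn}

The tolerance proposed in~\cite{CLSS} is
\begin{equation}\label{eq:raff}
\eps=\min(M)+\frac{\avg(M)}{1+\sqrt r},
\end{equation}
where the minimum and the average run over pairs of valid ballots with $p\ne q$.

\begin{defn}
Let responses $y^0\in\R^r$ and a rule for choosing $\eps$ be given. The \emph{breakdown point} is $k/r$, where $k$ is the least integer such that $\|\hat x\|$ is unbounded over the vectors $y$ that differ from $y^0$ in at most $k$ entries.
\end{defn}

Put $H_I=\sum_{i\in I}a_ia_i^T$ and $A=\max_i\|a_i\|$. Let $\CC_p$ be a set of $p$ indices with the smallest absolute residuals at $x_p$, and let $\tau_p$ be the largest of these $p$ absolute residuals. Since $x_p$ is the least squares fit on $\CC_p$, every $x\in\R^n$ satisfies
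\begin{equation}\label{eq:normal}
H_{\CC_p}(x_p-x)=\sum_{i\in\CC_p}F_i(x)\,a_i .
\end{equation}
Let $\theta$ be the $p$-th smallest absolute residual at $x$, and let $\Delta=\|x_p-x\|$. In passing from $x$ to $x_p$, each absolute residual and each of their order statistics changes by at most $A\Delta$. Therefore
\begin{equation}\label{eq:band}
\{i:|F_i(x)|<\theta-2A\Delta\}\subset\CC_p\subset\{i:|F_i(x)|\le\theta+2A\Delta\}.
\end{equation}

\begin{lemma}\label{lem:bound}
Under Assumption~\ref{as:gp} there is $T\ge1$, depending only on $a_1,\dots,a_r$, with the following properties. Let $|I|\ge r-p_{min}+n$ and $\mu=\max_{i\in I}|y_i|$.
\begin{enumerate}
\item[(a)] Every ballot satisfies $\|x_p\|\le T(\tau_p+\mu)$.
\item[(b)] If $p\le|I|$, then $\|x_p\|\le T\mu$.
\item[(c)] If $|y_i|>T\mu$ for all $i\notin I$, then $\CC_p\subset I$ for all $p\le|I|$. In particular, $x_{|I|}$ is the least squares fit on $I$.
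\end{enumerate}
\end{lemma}

\begin{proof}
The set $\CC_p\cap I$ has at least $n$ elements, and $|a_i^Tx_p|\le\tau_p+\mu$ on it. This gives (a). If $p\le|I|$, then $\tau_p^2\le2S_p(x_p)\le2S_p(0)\le r\mu^2$. So $\|x_p\|$, and also $|y_i|\le\tau_p+A\|x_p\|$ for $i\in\CC_p$, are at most a fixed multiple of $\mu$. After enlarging $T$ we obtain (b) and (c).
\end{proof}

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:poly} there is $c>0$, independent of $r$, such that all eigenvalues of $H_I$ are at least $cr$ whenever $|I|\ge r/6$.
\end{lemma}

\begin{proof}
Let $i_1<i_2<\cdots$ be the elements of $I$ and let $q=\lfloor|I|/n\rfloor$. The $q$ tuples $(i_j,i_{j+q},\dots,i_{j+(n-1)q})$, $j=1,\dots,q$, are disjoint. Within each tuple, the points $t_i$ are separated by a distance bounded below independently of $r$. Hence the smallest singular values of the corresponding Vandermonde matrices are bounded below too. It remains to add over the tuples.
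\end{proof}

\section{The breakdown point of the published tolerance}\label{sec:three}

The average in~\eqref{eq:raff} is not robust. One very large outlier inflates the tolerance, and the ballot spoiled by a smaller outlier then ties with the good ones. A third outlier is needed only because the preprocessing may remove $x_r$.

\begin{theorem}\label{th:three}
Let Assumption~\ref{as:gp} hold and $r\ge2n+6$. For every $y^0$, the vote with tolerance~\eqref{eq:raff} has breakdown point exactly $3/r$.
\end{theorem}

\begin{proof}
Let $N'\ge3$ be the number of valid ballots. Suppose that one of them, $z$, is nonzero and that the norms of all the others are $o(\|z\|)$. Then~\eqref{eq:raff} gives
\begin{equation}\label{eq:lone}
\eps=\Big(\frac{2}{N'(1+\sqrt r)}+o(1)\Big)\|z\| .
\end{equation}
So $z$ gets one vote and each of the others gets $N'-1$. The winner is the valid ballot of largest index other than $z$.

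To see that three outliers suffice, set $y_j=Y_j$ for $j=1,2,3$, choosing each $Y_j$ large in terms of the previous ones. Let $I_j=\{1,\dots,j\}\cup\{4,\dots,r\}$. By Lemma~\ref{lem:bound}(c), $x_{r-3+j}$ is the least squares fit on $I_j$. It equals $Y_jH_{I_j}^{-1}a_j$ plus a term independent of $Y_j,\dots,Y_3$. By Lemma~\ref{lem:bound}(b), the ballots of smaller index are bounded independently of $Y_j,\dots,Y_3$.

We can thus make $\|x_{r-2}\|$ arbitrarily large, and make each of $x_{r-1}$ and $x_r$ exceed all ballots of smaller index by an arbitrarily large factor. Apply~\eqref{eq:lone} to the valid ballot of largest index. The winner is $x_{r-2}$ or $x_{r-1}$, and its norm is arbitrarily large.

Now suppose that $\|\hat x\|\to\infty$ along a sequence of datasets with at most two outliers. We pass to subsequences as needed. The ballots with $p\le r-2$ are bounded by Lemma~\ref{lem:bound}(b). The reference ballot of the second test has value at most $S_{p_{min}}(x_{p_{min}})$, so it is bounded by Lemma~\ref{lem:bound}(a).

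If $\|x_r\|\to\infty$, then the residuals at $x_r$ diverge at all but at most $n-1$ unchanged points. There are at least $r-n-1\ge r/2$ diverging residuals, so $x_r$ is removed. Hence all valid ballots except $x_{r-1}$ are bounded, and $\hat x=x_{r-1}$. This contradicts~\eqref{eq:lone} with $z=x_{r-1}$.
\end{proof}

\section{The best breakdown point over all tolerances}\label{sec:best}

We begin with the restriction on the ballots mentioned in the introduction. Its proof starts from the exchange of one trusted point for an untrusted one, as in Hawkins~\cite{Haw}.

\begin{lemma}\label{lem:space}
Under Assumption~\ref{as:gp} there is $c>0$, depending only on $a_1,\dots,a_r$, such that
\[
\|x_{p'}-x_p\|\ge c\,\tau_p\qquad\text{whenever }p<p'\le p+n .
\]
\end{lemma}

\begin{proof}
Write $e_i=F_i(x_p)$ and assume $\tau_p>0$. The positive constants below depend only on $a_1,\dots,a_r$. Take $i\in\CC_p$ and $j\notin\CC_p$, and let $\CC'=(\CC_p\setminus\{i\})\cup\{j\}$. At $x_p$, the function $\frac12\sum_{l\in\CC'}F_l^2$ has value $S_p(x_p)+\frac12(e_j^2-e_i^2)$ and gradient $g=e_ia_i-e_ja_j$. Its minimum is at least $S_p(x_p)$. Since $a_i$ and $a_j$ are independent,
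\[
e_j^2-e_i^2\ge g^TH_{\CC'}^{-1}g\ge c_1e_j^2 .
\]
Dividing by $|e_j|+|e_i|\le2|e_j|$ gives $|e_j|-|e_i|\ge c_1\tau_p/2$.

Suppose that $\|x_{p'}-x_p\|<c_1\tau_p/(4A)$, as otherwise we are done. At $x_{p'}$, every index of $\CC_p$ still has a smaller absolute residual than every other index. Hence $\CC_p\subset\CC_{p'}$, and~\eqref{eq:normal} gives
\[
H_{\CC_{p'}}(x_{p'}-x_p)=\sum_{i\in\CC_{p'}\setminus\CC_p}e_ia_i .
\]
This is a combination of between $1$ and $n$ independent vectors, with coefficients $|e_i|\ge\tau_p$. Its norm is at least $c_2\tau_p$.
\end{proof}

So $k$ outliers can place only about $k/(n+1)$ ballots close together at a very large distance. This suggests the following tolerance. Let $\eps_j$ be the least radius of a closed ball that is centered at a valid ballot and contains at least $j$ valid ballots. Put
\[
\ell=\Big\lceil\frac N{n+2}\Big\rceil,\qquad m=\Big\lfloor\frac N2\Big\rfloor+1,\qquad s=\sqrt{S_{p_{min}}(x_{p_{min}})},
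\]
and
\begin{equation}\label{eq:star}
\eps^*=\max\big\{\eps_{\ell+1},\ \min\{\eps_m,s\}\big\}.
\end{equation}
When we use~\eqref{eq:star}, we take $\eps$ just above $\eps^*$, so that $M_{pq}<\eps$ means $M_{pq}\le\eps^*$. The majority radius $\eps_m$ is the classical device of Nemirovski and Yudin~\cite{NY}; see also~\cite{HS}. It is needed only in Section~\ref{sec:noise}.

\begin{theorem}\label{th:attain}
Let Assumption~\ref{as:gp} hold and $r\ge2n(n+2)$. For every $y^0$, the vote with tolerance~\eqref{eq:star} has breakdown point at least $(N-\ell)/r$.
\end{theorem}

\begin{proof}
Let $k=N-\ell-1$, and let $I$ be a set of $r-k$ unchanged indices. Since $k\le p_{min}-\ell\le p_{min}-n$, Lemma~\ref{lem:bound} applies to $I$. In this proof, ``bounded'' means bounded in terms of $y^0$ and $a_1,\dots,a_r$.

The $\ell+1$ ballots with $p\le r-k$ are valid and bounded, and $s$ is bounded. Hence $\eps^*$ is bounded. Since $\eps^*\ge\eps_{\ell+1}$, the winner sees at least $\ell+1$ ballots. If one of them has $p\le r-k$, the winner is bounded.

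Otherwise their indices lie among the $k<(n+1)\ell$ integers of $(r-k,r]$. Two of them then satisfy $p<p'\le p+n$, and $\|x_{p'}-x_p\|\le2\eps^*$. Lemma~\ref{lem:space} bounds $\tau_p$, and Lemma~\ref{lem:bound}(a) bounds $x_p$. So the winner is bounded in this case too.
\end{proof}

For the converse we add outliers in blocks of $n+1$ that leave the fit unchanged, so that one distant ballot $z$ is repeated many times. This defeats small tolerances. The ballots inside the blocks are even farther away, and a carefully tuned large tolerance could use them to elect a good ballot. Two auxiliary ballots, on opposite sides of the good ones, prevent this.

\begin{theorem}\label{th:limit}
Let Assumption~\ref{as:poly} hold and let $k=(n+1)\ell+2n+1$. For every $y^0$ and every $L>0$, one can replace $k$ responses so that $\|\hat x\|>L$ for all $\eps>0$.
\end{theorem}

\begin{proof}
Split $\{1,\dots,k\}$ into consecutive groups: $G_1$ and $G_2$ of size $n$, the single index $G_3=\{2n+1\}$, and blocks $B_1,\dots,B_\ell$ of size $n+1$. Define
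\[
I_0=\{k+1,\dots,r\},\qquad I_j=I_{j-1}\cup G_j,\qquad J_0=I_3,\qquad J_b=J_{b-1}\cup B_b .
\]
As $r$ is large, $k\le p_{min}-n$, so Lemma~\ref{lem:bound} applies to all these sets.

\emph{Step 1: directions.} Give the $j$-th index $i$ of each block the weight $\beta_i=(-1)^j\binom nj$, for $j=0,\dots,n$. The $n$-th difference of a polynomial of degree less than $n$ vanishes, so $\sum_{i\in B_b}\beta_ia_i=0$. Let
\[
\VV=\Big\{H_{J_{b-1}\cup E}^{-1}\sum_{i\in E}\beta_ia_i\ :\ 1\le b\le\ell,\ \emptyset\ne E\subsetneq B_b\Big\}.
\]
This is a finite set of nonzero vectors. For $\omega\in\R^{G_2}$ and $\lambda>0$ put
\[
g=\sum_{i\in G_2}\omega_ia_i,\qquad u=H_{I_2}^{-1}g,\qquad d=H_{I_3}^{-1}(g+\lambda a_{2n+1}).
\]
The map $\omega\mapsto g$ is invertible. So we can fix $\omega$, with no zero entry, such that $u^TH_{I_3}^{-1}a_{2n+1}>0$ and $v^TH_{I_3}^{-1}g\ne0$ for all $v\in\VV$. We then fix $\lambda$ so large that
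\[
\lambda>T\|\omega\|_\infty,\quad \|d\|>10T\|\omega\|_\infty,\quad \|u-d\|<\|d\|,\quad v^Td\ne0\ \text{ for all }v\in\VV .
\]

\emph{Step 2: responses.} Fix $D_0$ such that $D_0|v^Td|>L\|v\|$ for all $v\in\VV$. Choose the $n$ responses on $G_1$ so that the least squares fit on $I_1$ is $h_-=-D_0d$. Note that $\|h_-\|>L$.

Next set $y_i=D\omega_i$ on $G_2$ and $y_{2n+1}=D\lambda$, with $D$ large in terms of all previous choices. The least squares fits on $I_2$ and $I_3$ are
\[
h_+=Du+O(1),\qquad z=Dd+O(1)\qquad(D\to\infty).
\]
Finally, for $b=1,\dots,\ell$ in turn, set $y_i=a_i^Tz+Y_b\beta_i$ on $B_b$, with $Y_b$ large in terms of all previous choices. Then $\sum_{i\in J_b}F_i(z)a_i=0$, so $z$ is the least squares fit on every $J_b$.

Lemma~\ref{lem:bound}(c) applies to $I_1$, $I_2$ and all the $J_b$. Hence $x_{|I_1|}=h_-$, $x_{|I_2|}=h_+$ and $x_{|J_b|}=z$ for $b=0,\dots,\ell$. At least $\ell$ valid ballots are equal to $z$.

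\emph{Step 3: the other ballots.} Call $x_p$ \emph{early} if $p<|I_3|$. There are $N-k+2n\le\ell-1$ early ballots. By Lemma~\ref{lem:bound}(b), their norms are at most $TD\|\omega\|_\infty\le\|z\|/10$.

If $|I_1|<p\le|I_2|$, then $\CC_p\subset I_2$ meets $G_2$ in a nonempty set $E$, and
\[
x_p=D\,H_{\CC_p}^{-1}\sum_{i\in E}\omega_ia_i+O(1).
\]
The coefficient of $D$ is nonzero, so $\|x_p\|>L$.

Call $x_p$ \emph{far} if $|J_{b-1}|<p<|J_b|$ for some $b$. In this case $\CC_p\subset J_b$. By~\eqref{eq:normal} and Lemma~\ref{lem:design},
\[
A\|x_p-z\|\le CY_b/r+O(1)\qquad(Y_b\to\infty),
\]
where $C$ does not depend on $r$. We may assume $r>4C$. At $x_p$, the absolute residuals are then below $Y_b/2$ on $J_{b-1}$ and above $Y_b/2$ on $B_b$. Hence $J_{b-1}\subset\CC_p$, and~\eqref{eq:normal} shows that
\[
x_p=z+w,\qquad w=Y_bv\ \text{ for some }v\in\VV .
\]

For $D$ and the $Y_b$ large enough, the following hold for all such $w$ and all $x$ with $\|x\|\le L$:
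\begin{enumerate}
\item[(i)] $\|x\|\le\|z\|/10$ and $\|z-h_+\|<\|z-x\|$;
\item[(ii)] $\|w\|\ge10\|z\|$, and any two different values of $\|w\|$ differ by at least $10\|z\|$;
\item[(iii)] if $w^Td>0$, then $\|z+w-x\|>\|w\|$;
\item[(iv)] if $w^Td<0$, then $\|z+w-h_-\|<\|z+w-x\|$.
\end{enumerate}
Indeed, (i) follows from $\|u-d\|<\|d\|$, and (ii) from the finiteness of $\VV$. Item (iii) holds because $v^T(z-x)=Dv^Td+O(1)>0$. In (iv), the difference of the squares of the two sides is $2Y_bv^T(x-h_-)$ plus a term independent of $Y_b$, and $v^T(x-h_-)\le L\|v\|-D_0|v^Td|<0$.

\emph{Step 4: the vote.} Suppose that $\|\hat x\|\le L$. By Step 3, the index of $\hat x$ is less than $|I_1|$. The ballots $h_-$, $h_+$ and $z$ are valid and have larger indices. We reach a contradiction by showing that one of them gets at least as many votes as $\hat x$.

If $\eps\le\|z-\hat x\|$, then $\hat x$ sees only early ballots and has at most $\ell-1$ votes. The ballot $z$ has at least $\ell$.

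If $\|z-\hat x\|<\eps\le2\|z\|$, then $\hat x$ sees no far ballot. The ballot $h_+$ sees all the early ballots and, by (i), all copies of $z$.

If $\eps>2\|z\|$, then both $z$ and $h_-$ see all the early ballots and all copies of $z$. We are done if $z$ sees every far ballot that $\hat x$ sees. Otherwise there is a far ballot $z+w_0$ with $\|z+w_0-\hat x\|<\eps\le\|w_0\|$, and therefore
\[
\|w_0\|-2\|z\|<\eps\le\|w_0\| .
\]
Let $z+w$ be any far ballot seen by $\hat x$. Then $\|w\|<\|w_0\|+2\|z\|$, so $\|w\|\le\|w_0\|$ by (ii). If $\|w\|<\|w_0\|$, then (ii) gives $\|z+w-h_-\|\le\|w_0\|-8\|z\|<\eps$. If $\|w\|=\|w_0\|$, then $\|z+w-\hat x\|<\|w\|$. In that case $w^Td<0$ by (iii), and $\|z+w-h_-\|<\eps$ by (iv). Thus $h_-$ sees every ballot that $\hat x$ sees.
\end{proof}

The numbers of outliers in Theorems~\ref{th:attain} and~\ref{th:limit} differ by $(n+2)\ell-N+2n+1\le3n+2$. Under Assumption~\ref{as:poly}, the best breakdown point of the vote is therefore
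\[
\frac{n+1}{2n+4}+O\Big(\frac1r\Big).
\]

\section{The error under Gaussian noise}\label{sec:noise}

The bound on the winner in Theorem~\ref{th:attain} depends on $r$. We now ask when the error can be bounded uniformly in $r$.

\begin{assumption}\label{as:noise}
Assumption~\ref{as:poly} holds and $y_i^0=a_i^Tx^*+\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are independent standard normal variables. The outliers may depend on $y^0$.
\end{assumption}

By translation and scaling, we take $x^*=0$ and $\sigma=1$ in the proofs. Limits are taken as $r\to\infty$, and the positive constants $c,C$ do not depend on $r$. With probability tending to one,
\begin{equation}\label{eq:event}
\sum_i\xi_i^2\le2r,\qquad\max_i|\xi_i|\le2\sqrt{\log r}.
\end{equation}
If at most $r/3$ responses are replaced, each $\CC_p$ contains a set $I$ of at least $r/6$ unchanged indices. On $I$ we have $a_i^Tx_p=\xi_i-F_i(x_p)$. So~\eqref{eq:event} and Lemma~\ref{lem:design} give
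\begin{equation}\label{eq:apriori}
\|x_p\|\le C\Big(1+\sqrt{S_p(x_p)/r}\Big).
\end{equation}
If $p$ is at most the number of unchanged responses, then $S_p(x_p)\le S_p(0)\le r$, and so $\|x_p\|\le R$ for a constant $R$.

\begin{theorem}\label{th:below}
Let Assumption~\ref{as:noise} hold and fix $0<\eta<1/4$. With probability tending to one, the vote with tolerance~\eqref{eq:star} satisfies $\|\hat x-x^*\|\le3R\sigma$ after every replacement of at most $\eta r$ responses.
\end{theorem}

\begin{proof}
Let $k=\lfloor\eta r\rfloor$. For large $r$ we have $k<m\le N-k$. The $N-k$ ballots with $p\le r-k$ have norm at most $R$, so $\eps_{\ell+1}\le\eps_m\le2R$.

For the data $y^0$, the residual sum of squares of a fixed set of $\lceil r/4\rceil$ points is $\chi^2$ with $\nu=\lceil r/4\rceil-n$ degrees of freedom. It is at most $\zeta\nu$ with probability at most $(e\zeta)^{\nu/2}$, for $0<\zeta<1$. Take $\zeta$ to be a small constant and use a union bound over at most $2^r$ sets. With probability tending to one, all these sums exceed $\zeta\nu$.

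The set $\CC_{p_{min}}$ contains $\lceil r/4\rceil$ unchanged indices. Hence $s\ge c\sqrt r\ge2R$ and $\eps^*=\eps_m$. The winner thus sees at least $m>k$ ballots. One of them has $p\le r-k$, so $\|\hat x\|\le3R$.
\end{proof}

For the converse, we first show that noise keeps the good ballots apart. Fix $0<\delta<1/8$ and put $\eps_0=r^{-1/2-\delta}$. Given a set $I$ of unchanged indices, call $x'$ \emph{$p$-balanced} if, for some set of $p$ indices of $I$ with the smallest absolute residuals at $x'$, these residuals add up to zero. Since the model has an intercept, a ballot $x_p$ with $\CC_p\subset I$ is $p$-balanced.

\begin{lemma}\label{lem:spread}
Let Assumption~\ref{as:noise} hold, with $x^*=0$ and $\sigma=1$. Let $I$ be a deterministic set with $|I|\ge2r/3$, and fix $R',\zeta>0$. With probability tending to one, for every $x$ with $\|x\|\le R'$, at most $\zeta r$ values $p\in[p_{min},|I|]$ admit a $p$-balanced point within distance $\eps_0$ of $x$.
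\end{lemma}

\begin{proof}
The ball of radius $R'$ has an $\eps_0$-net with at most $r^n$ points. It is enough to show that, for a fixed $x$ in the ball, the conclusion with $2\eps_0$ in place of $\eps_0$ fails with probability $o(r^{-n})$.

The residuals $e_i=\xi_i-a_i^Tx$, $i\in I$, are independent normal variables with unit variance and bounded means. Sort them by absolute value as $e_{(1)},e_{(2)},\dots$, and let $W_p=e_{(1)}+\dots+e_{(p)}$. Let $P$ be the set of integers in $[p_{min},|I|-\zeta r/2]$. By Gaussian tail bounds and Chernoff's inequality, the following hold outside an event of probability $o(r^{-n})$:
\begin{itemize}
\item $\max_i|e_i|\le C\sqrt{\log r}$;
\item every interval of length $8A\eps_0$ contains at most $Cr\eps_0$ of the $|e_i|$;
\item $c\le|e_{(p)}|\le C$ for all $p\in P$.
\end{itemize}

Let $x'$ be $p$-balanced, with $\|x'-x\|\le2\eps_0$. By the argument for~\eqref{eq:band}, its set of $p$ indices differs from the first $p$ indices at $x$ in at most $Cr\eps_0$ elements. Therefore
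\[
|W_p|\le2Ar\eps_0+Cr\eps_0\sqrt{\log r}\le\rho,\qquad\text{where }\rho=r^{1/2-\delta/2}.
\]
So, if the conclusion fails, the set $Q=\{p\in P:|W_p|\le\rho\}$ has at least $\zeta r/2-1$ elements.

Condition on all the $|e_i|$, which determine the three properties above. The signs are then independent. For $p\in P$, each sign of $e_{(p)}$ has probability bounded away from zero.

We use the Kolmogorov--Rogozin inequality~\cite{Rog} in the following form. Suppose that $X_1,\dots,X_\nu$ are independent and that none of them lies in any interval of length $c$ with probability above $1-c'$. Then their sum lies in a given interval of length $b\ge c$ with probability at most $Cb/\sqrt\nu$, where $C$ depends only on $c$ and $c'$.

Fix an integer $q>2n/\delta$. Call an ordered $(q+1)$-tuple of $P$ \emph{separated} if its entries differ pairwise by at least $\zeta r/(16q)$. If such a tuple lies in $Q$, then the $q$ independent increments of $W$ between its successive values all lie in $[-2\rho,2\rho]$. This has probability at most $(Cr^{-\delta/2})^q$.

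On the other hand, if $|Q|\ge\zeta r/2-1$, choosing the entries one at a time gives at least $(\zeta r/4)^{q+1}$ separated tuples in $Q$. By Markov's inequality, the conditional probability of this event is at most $(4/\zeta)^{q+1}(Cr^{-\delta/2})^q=o(r^{-n})$.
\end{proof}

The next construction uses outliers of moderate size, so that almost all the spoiled ballots lie closer together than the good ones. Their sizes grow slowly, but fast enough to determine the global minimizers.

\begin{theorem}\label{th:above}
Let Assumption~\ref{as:noise} hold, and fix $\eta>1/4$ and $0<\gamma<1/2$. With probability tending to one, one can replace at most $\eta r$ responses so that
\[
\|\hat x-x^*\|\ge\sigma r^{1/2-\gamma}\qquad\text{for all }\eps>0 .
\]
\end{theorem}

\begin{proof}
We may assume $\eta\le1/3$. Put
\[
\delta=\gamma/4,\quad J=\lceil r^{1-\delta}\rceil,\quad Y=r^{1/2-2\delta},\quad D=JY/r,\quad K=\sqrt{\log r},
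\]
and let $\ell'=\lfloor(\eta r-J)/2^n\rfloor$ and $k=J+2^n\ell'$. The responses on $I_0=\{k+1,\dots,r\}$ are left unchanged. We assume~\eqref{eq:event} and the conclusion of Lemma~\ref{lem:spread} for $I=I_0$, $R'=R+1$ and $\zeta=2^{-n-1}\eta$.

\emph{Step 1: responses.} Set $y_i=Y$ for $i\le J$. Let $I_1=I_0\cup\{1,\dots,J\}$, and let $z$ be the least squares fit on $I_1$. Split $\{J+1,\dots,k\}$ into blocks $B_1,\dots,B_{\ell'}$ of $2^n$ consecutive indices. Give the $j$-th index $i$ of each block the sign $\beta_i=(-1)^{\mathrm{bin}(j)}$, where $\mathrm{bin}(j)$ is the sum of the binary digits of $j=0,\dots,2^n-1$. Then
\[
\sum_{i\in B_b}\beta_ia_i=0 .
\]
This is Prouhet's identity~\cite{AS}. It holds because $\sum_j(-1)^{\mathrm{bin}(j)}X^j=\prod_{l=0}^{n-1}(1-X^{2^l})$ has a zero of order $n$ at $X=1$. On $B_b$ set
\[
y_i=a_i^Tz+\beta_iY_b,\qquad Y_b=3Ye^{bK/r}.
\]

\emph{Step 2: ballots with $p\le|I_1|$.} Let $u=rH_{I_0}^{-1}a_1$, whose norm lies between two positive constants. For $i\le J$ we have $a_i=a_1+o(1)$. Since $J=o(r)$ and $D\to\infty$, Lemma~\ref{lem:design} and~\eqref{eq:event} show that the least squares fit on $I_0\cup E$ is
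\begin{equation}\label{eq:segment}
\frac{|E|}{J}Du+o(D),\qquad\text{uniformly in }E\subset\{1,\dots,J\}.
\end{equation}
In particular, $z=Du+o(D)$ and $\|z\|=o(Y)$.

For $p\le|I_1|$ we have $S_p(x_p)\le r+JY^2/2$, so $\|x_p\|=o(Y)$ by~\eqref{eq:apriori}. The absolute residuals at $x_p$ are thus $o(Y)$ on $I_0$, $(1+o(1))Y$ on $\{1,\dots,J\}$, and at least $(3-o(1))Y$ on the blocks. If $p\le|I_0|$, it follows that $\CC_p\subset I_0$, so $x_p$ is $p$-balanced; also $\|x_p\|\le R$. If $|I_0|\le p\le|I_1|$, then $x_p$ is given by~\eqref{eq:segment} with $|E|=p-|I_0|$.

\emph{Step 3: ballots with $p>|I_1|$.} We call these ballots \emph{late}. Let $U=I_1\cup B_1\cup\dots\cup B_{b-1}$, where $b$ is chosen so that $|U|<p\le|U|+2^n$. Then $\sum_{i\in U}F_i(z)a_i=0$. The absolute residuals at $z$ are at most $Y_b/2$ on $I_1$ and equal to $Y_{b'}$ on $B_{b'}$. So the $p$-th smallest is $Y_b$. Summing a geometric series gives
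\[
S_p(x_p)\le S_p(z)\le C\big(rD^2+JY^2+rY_b^2/K\big)=o(rY_b^2).
\]
By~\eqref{eq:apriori}, $\Delta=\|x_p-z\|$ is $o(Y_b)$.

By~\eqref{eq:band}, the sets $\CC_p$ and $U$ differ only in indices with $\big||F_i(z)|-Y_b\big|\le2A\Delta$. Such indices lie in blocks $B_{b'}$ with
\begin{equation}\label{eq:blocks}
|b'-b|\le\frac{Cr\Delta}{KY_b}.
\end{equation}
Now~\eqref{eq:normal} and Lemma~\ref{lem:design} give
\[
cr\Delta\le CY_b\Big(1+\frac{r\Delta}{KY_b}\Big).
\]
Since $K\to\infty$, we obtain $\Delta\le CY_b/r=o(\eps_0)$. The right side of~\eqref{eq:blocks} is then less than one, so $U\subset\CC_p\subset U\cup B_b$. In particular, $x_p=z$ when $p=|U|+2^n$.

Thus all $2^n\ell'$ late ballots lie within $o(\eps_0)$ of $z$. Counting $x_{|I_1|}$, at least $\ell'$ valid ballots are equal to $z$.

\emph{Step 4: the vote.} Let $\Lambda=D\|u\|$, and suppose that $\|\hat x\|\le\Lambda/10$. Then $\hat x$ is at distance more than $0.8\Lambda$ from every late ballot.

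If $\eps\le\eps_0$, then $\hat x$ has at most $\zeta r+J$ votes by Lemma~\ref{lem:spread}. The ballot $z$ has at least $\ell'=(2\zeta+o(1))r$, which is more.

If $\eps_0<\eps\le0.8\Lambda$, then $\hat x$ has at most $N-2^n\ell'=(1/2-\eta+o(1))r$ votes. The ballot $z$ has at least $2^n\ell'=(\eta+o(1))r$, which is more because $\eta>1/4$.

If $\eps>0.8\Lambda$, consider the ballot of index $|I_0|+\lfloor J/2\rfloor$, which equals $Du/2+o(D)$. All ballots lie within $o(D)$ of the segment from $0$ to $Du$, so this ballot sees them all. By~\eqref{eq:segment}, its index is larger than that of $\hat x$.

Each case contradicts the definition of the winner. Hence $\|\hat x\|>\Lambda/10\ge cr^{1/2-3\delta}$, which exceeds $r^{1/2-\gamma}$ for large $r$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For polynomial models at equally spaced points, with exact global minimizers and the default range and tie rule, we have determined how many outliers the vote of~\cite{CLSS} can be made to resist. The published tolerance fails with three. The tolerance~\eqref{eq:star} needs no additional LOVO solution and raises the breakdown point to $(n+1)/(2n+4)+O(1/r)$. Under Gaussian noise it also keeps the error bounded in $r$ for every fixed fraction of outliers below $1/4$. Neither threshold can be raised by any other tolerance.

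These limits concern the vote, with its range and its preference for large $p$. They do not apply to the single solution $x_{p_{min}}$, which resists almost half of the data being replaced but makes no attempt to estimate the number of outliers. Nonlinear models, errors in the $t_i$, and ballots that are only local minimizers are not covered. Between the two thresholds, we have not determined the exact growth in $r$ of the best possible error.

\end{document}
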